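# Lexicographic Ranking Is Stablest: The Privacy-Utility Tradeoff in Single-Letter Obfuscation of Uniform Binary Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise added to the entries of a dataset protects its members against fingerprinting, but it also disturbs any ranking of the rows. Shariatnasab, Shirani and Iyengar quantified this tradeoff for one rank function, the row degree. This work studies it over all rank functions that are invariant under relabeling the rows, including those that depend on the entire dataset.

For independent and identically distributed binary entries and any single-letter test-channel with maximal correlation $\rho$, it is shown that no such ranking can be recovered with expected Kendall correlation above $2\rho/(3-\rho^2)$. For uniform entries under randomized response, lexicographic ranking is shown to be exactly optimal for every alphabet size, row length and noise level. These results determine the privacy-utility region of uniform binary datasets under symmetric query noise, optimized jointly over the test-channel, the rank function and the recovery algorithm. The characterization is exact in the limit of many long rows, with fingerprint length at most the binary logarithm of the number of rows.

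The proofs combine a coupling of three pairs of rows with a spectral comparison. The same method shows that the natural binary code minimizes the mean absolute error of a uniform index sent over a binary symmetric channel, for every block length, when the crossover probability is at most $1/4$.

## I. Introduction

Datasets of group memberships, ratings and browsing activity are often released so that their rows can be ranked. Such a release is exposed to fingerprinting: an attacker who observes a few attributes of a victim can search for the matching row [2]. A standard defense is to pass every entry independently through a noisy test-channel, as in randomized response [3]. These defenses are called *single-letter obfuscation mechanisms*. More noise gives better anonymity and a less accurate ranking.

Shariatnasab, Shirani and Iyengar [1] formulated this tradeoff, measuring privacy by the information leaked about the victim's identity and utility by Kendall distortion. They analyzed the degree-based rank function on long rows and suggested weighted degrees as an extension. For uniform bits flipped with probability $p$, their Gaussian expression for the distortion equals $\arccos(1-2p)/(2\pi)$, which is of order $\sqrt p$. Their analysis does not say how much of this loss is forced by the obfuscation and how much is due to the choice of rank function.

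We answer this question. The least distortion attainable by any rank function that ignores the row labels converges, exponentially fast in the row length, to

$$
\Delta(p)\triangleq\frac{p(2-p)}{2(1+2p-2p^2)}, \tag{1}
$$

which is of order $p$. The optimum is attained by sorting the rows lexicographically, that is, by the weighted degree with weights $2^{-j}$. In the asymptotic regime of Theorem 2, no other test-channel does better at the same leakage.

Private ranking has also been studied for sorting a noisy real vector [4] and for rank aggregation [5]. In those problems the ranking rule is given. The mathematically closest work concerns numberings of the hypercube. Harper [6] proved that lexicographic numbering minimizes the total absolute difference between neighboring strings, and Lindsey [7] extended this to larger alphabets. A recent preprint [8] treats powers of these differences between one and two. These results describe a single corrupted symbol. Under independent errors, the natural binary code is optimal for squared error at every crossover probability up to $1/2$ [9], [10]. For absolute error, Bernstein, Steiglitz and Hopcroft [11] proved its optimality when the crossover probability is small. These results do not determine the optimal Kendall distortion, for which both rows in a comparison are corrupted.

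The theory of noise stability gives partial information. The spectral bound on the Kendall correlation is $\rho$. The Majority is Stablest theorem [12] gives $\frac2\pi\arcsin\rho$ in the limit where every column has small influence; see [13] for a related question about ranked ballots. For the special comparison rules that select one of the columns where two rows differ and follow it, the problem reduces to an agreement problem solved by Bavarian et al. [14]. Our bounds require no condition on influences or on the form of the rule.

The proof starts from the inequality $-(uv+vw+wu)\le1$ on $[-1,1]^3$. This polynomial underlies the count of circular triads [15] and Kalai's analysis of the Condorcet paradox [16]. Triangle inequalities on correlated inputs were used for Gaussian noise sensitivity in [17]. The new ingredient here is a coupling for which the inequality is tight at every lexicographic order and dominates the noise stability one orthogonal component at a time.

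The contributions are as follows:

- To bound the Kendall correlation by $2\rho/(3-\rho^2)$ for every binary source, single-letter test-channel, label-invariant rank function and recovery algorithm. For uniform bits and symmetric noise, we find the exact optimum and all optimal row scores (Theorem 1).
- To characterize the asymptotic privacy-utility region of uniform binary datasets under symmetric query noise, over all these choices (Theorem 2).
- To prove that lexicographic ranking is exactly optimal for uniform entries under randomized response on any finite alphabet. The theorems of Harper and Lindsey are the low-noise limit (Theorem 3).
- To prove that the natural binary code minimizes the mean absolute error of a uniform index for all block lengths and all $p\le1/4$ (Theorem 4).

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=0$. Matrices are set in sans-serif, and $\mathsf X_i$ is the $i$th row of $\mathsf X$. Logarithms are binary, $h_b$ is the binary entropy function, and $p*u=p(1-u)+u(1-p)$. The binary symmetric channel with crossover probability $p$ is BSC$(p)$. For self-adjoint operators, $K\succeq L$ means that $K-L$ is positive semidefinite.

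## II. Problem Formulation

We use the model of [1], but allow a general rank function, recovery algorithm and output alphabet.

**Original and Obfuscated Datasets:** Alice holds an $n\times m$ matrix $\mathsf X$, where $n\ge2$ and $m\geq 1$. Its entries are independent with law $P_X$ on a finite alphabet $\mathcal X$. She publishes the matrix $\mathsf Y$ obtained by applying a test-channel $P_{Y|X}$ independently to each entry. The output alphabet is an arbitrary finite set.

**Privacy Objective:** The victim's index $U$ is uniform on $[n]$ and independent of $(\mathsf X,\mathsf Y)$. For $q$ fixed distinct columns $i_1,\dots,i_q$, Eve observes the fingerprint $F^q$ obtained by passing $X_{U,i_1},\dots,X_{U,i_q}$ through independent copies of a channel $P_{F|X}$. This noise is independent of the obfuscation. The leakage is $\frac1qI(U;F^q,\mathsf Y)$.

**Rank-Preservation Objective:** Bob observes $\mathsf Y$ and tries to reproduce a ranking of the rows of $\mathsf X$.

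**Definition 1 (Label-Invariant Rank Function).** A rank function assigns to each dataset $\mathsf x$ a possibly random permutation $R_{\mathsf x}$ of $[n]$, using private randomness. It is *label-invariant* if, for every permutation $\pi$, the ranking of the dataset with rows $\mathsf x_{\pi(1)},\dots,\mathsf x_{\pi(n)}$ has the law of $R_{\mathsf x}\circ\pi$.

A *score-based* rank function sorts the rows by a score $f:\mathcal X^m\to\mathbb R$ and breaks ties uniformly at random. The *lexicographic* rank function is the score-based one that compares two rows at the first column where they differ.

**Remark 1.** Definition 1 covers weighted degrees, nonlinear scores, and scores that depend on all rows, such as PageRank on the user-group graph. Some invariance is necessary, since the rule $R(i)=i$ can be recovered without any data.

**Definition 2 (Recovery Algorithm and Distortion).** A recovery algorithm is any possibly randomized map from $\mathsf Y$ to a permutation $\widehat R$ of $[n]$. With $R=R_{\mathsf X}$, the Kendall correlation is

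$$
\tau(R,\widehat R)\triangleq\binom n2^{-1}\sum_{i<j}\operatorname{sgn}\big(R(i)-R(j)\big)\operatorname{sgn}\big(\widehat R(i)-\widehat R(j)\big).
$$

The Kendall distortion, normalized as in [1], is

$$
d_{KRCC}(R,\widehat R)\triangleq\frac1{n(n-1)}\sum_{i\ne j}\mathbb 1\big(R(i)>R(j),\ \widehat R(i)<\widehat R(j)\big)=\frac{1-\tau(R,\widehat R)}4 .
$$

**Definition 3 (Privacy-Utility Region).** Given $P_X$ and $P_{F|X}$, the region $\mathcal R^*(n,m,q)$ consists of the pairs $(\epsilon,\delta)$ for which some test-channel, label-invariant rank function and recovery algorithm satisfy

$$
\tfrac1qI(U;F^q,\mathsf Y)\le\epsilon,\qquad \mathbb E\,d_{KRCC}(R,\widehat R)\le\delta .
$$

An outer bound on $\mathcal R^*$ therefore applies to whichever label-invariant rank function an application requires.

## III. Characterizing the Optimal Rank Function and Test-Channel

For a non-constant binary variable $X$, the maximal correlation between $X$ and $Y$ is

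$$
\rho\triangleq\sqrt{\frac{\operatorname{Var}(\mathbb E[X|Y])}{\operatorname{Var}(X)}}. \tag{2}
$$

Our main result bounds the utility in terms of this parameter alone.

**Theorem 1.** Let $\mathcal X=\{0,1\}$, and let $X$ be non-constant.

(i) For every test-channel, label-invariant rank function and recovery algorithm,

$$
\mathbb E\,\tau(R,\widehat R)\le\frac{2\rho}{3-\rho^2}.
$$

(ii) Let $X$ be uniform and let the test-channel be BSC$(p)$ with $0\le p\le\frac12$, so that $\rho=1-2p$. Then the maximum over label-invariant rank functions and recovery algorithms is

$$
\max\mathbb E\,\tau(R,\widehat R)=\frac{2\rho}{3-\rho^2}\left(1-\Big(\frac{1+\rho^2}4\Big)^m\right). \tag{3}
$$

It is attained by ranking both $\mathsf X$ and $\mathsf Y$ lexicographically.

(iii) In the setting of (ii) with $0<p<\frac12$, a score-based rank function can attain (3) if and only if it is lexicographic after permuting the columns and complementing some of them.

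*Proof.* See Appendix A.

With $\rho=1-2p$, the bound in (i) reads $\mathbb E\,d_{KRCC}\ge\Delta(p)$. Because it holds for every test-channel, it can be combined with the privacy constraint.

**Theorem 2.** Let $X$ be uniform on $\{0,1\}$, and let $P_{F|X}$ be BSC$(u)$ with $0\le u<\frac12$. Put $\zeta\triangleq\frac1q\log(1+2^q/n)$. Then $\mathcal R_{in}\subseteq\mathcal R^*(n,m,q)\subseteq\mathcal R_{out}$, where

$$
\begin{aligned}
\mathcal R_{in}&\triangleq\bigcup_{0\le p\le1/2}\big\{(\epsilon,\delta):\ \epsilon\ge1-h_b(p*u),\ \ \delta\ge\Delta(p)+2^{-m-2}\big\},\\
\mathcal R_{out}&\triangleq\bigcup_{0\le p\le1/2}\big\{(\epsilon,\delta):\ \epsilon\ge1-h_b(p*u)-\zeta,\ \ \delta\ge\Delta(p)\big\}.
\end{aligned}
$$

The inner bound is attained by BSC test-channels with lexicographic ranking. If $n,m\to\infty$ with $q\le\log n$, then $\zeta\to0$, and both bounds converge to the region with boundary curve $\big(1-h_b(p*u),\Delta(p)\big)$, $0\le p\le\frac12$.

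*Proof.* See Appendix B.

The same conclusion holds when privacy is instead required entry by entry in the differential sense.

**Corollary 1.** Let $X$ be uniform on $\{0,1\}$, and suppose that $P_{Y|X}(y|x)\le e^{\epsilon_0}P_{Y|X}(y|x')$ for all $x,x',y$. Then every label-invariant rank function and recovery algorithm satisfy

$$
\mathbb E\,d_{KRCC}(R,\widehat R)\ge\Delta\Big(\frac1{1+e^{\epsilon_0}}\Big).
$$

Randomized response with lexicographic ranking attains this bound to within $2^{-m-2}$.

*Proof.* The constraint gives $|\mathbb E[2X-1|Y]|\le\tanh(\epsilon_0/2)$, so $\rho\le\tanh(\epsilon_0/2)$. Randomized response gives equality. Now apply Theorem 1, noting that $2\rho/(3-\rho^2)$ is increasing. ∎

The exact optimality of lexicographic ranking extends to larger alphabets.

**Theorem 3.** Let $X$ be uniform on $[k]$, where $k\ge2$. Let $Y=X$ with probability $\rho\in[0,1]$, and otherwise let $Y$ be an independent uniform symbol. The maximum over label-invariant rank functions and recovery algorithms is

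$$
\max\mathbb E\,\tau(R,\widehat R)=\tau_k\,(1-\gamma_k^m),
$$

where

$$
\tau_k\triangleq\frac{\rho\,\big(2(k+1)+(k-2)\rho\big)}{3(k+1-\rho^2)},\qquad
\gamma_k\triangleq\frac{1+(k-1)\rho^2}{k^2}.
$$

It is attained by ranking both datasets lexicographically.

*Proof.* See Appendix C.

**Remark 2.** Suppose both datasets are ranked by a bijection $f:[k]^m\to[k^m]$. At $\rho=1$ the expected correlation is $1-k^{-m}$ for every $f$. Its derivative there is an increasing affine function of $\sum|f(x)-f(y)|$, where the sum is over pairs at Hamming distance one. Theorem 3 thus implies that lexicographic numbering minimizes this sum, which is the result of [6], [7].

Finally, we consider the absolute displacement of a rank. This is the index assignment problem of [11] for equiprobable, equally spaced levels.

**Theorem 4.** Let $X^m$ be uniform on $\{0,1\}^m$, and let $Y^m$ be the corresponding output of BSC$(p)$, where $0\le p\le\frac14$. For every bijection $f:\{0,1\}^m\to\{0,\dots,2^m-1\}$,

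$$
\mathbb E\,|f(X^m)-f(Y^m)|\ge\frac p{1+p}\big(2^m-(1-p)^m\big).
$$

Equality holds for the natural binary code $f(x)=\sum_j2^{m-j}x_j$.

*Proof.* See Appendix D.

## IV. Numerical Evaluations

### A. Privacy-Utility Tradeoff

The table evaluates the limiting formulas for uniform bits and BSC$(0.1)$ query noise, the scenario used in [1].

| $p$ | Leakage per query | Degree-based distortion [1] | Optimal distortion $\Delta(p)$ |
|---|---|---|---|
| 0.001 | 0.528 | 0.0101 | 0.0010 |
| 0.01 | 0.506 | 0.0319 | 0.0098 |
| 0.1 | 0.320 | 0.1024 | 0.0805 |
| 0.25 | 0.119 | 0.1667 | 0.1591 |
| 0.4 | 0.019 | 0.2180 | 0.2162 |

### B. The Cost of Degree-Based Ranking

As $p\to0$, the degree-based distortion is asymptotic to $\sqrt p/\pi$, while the optimum is asymptotic to $p$. Under light obfuscation, almost all of the loss is therefore due to the rank function.

As $p\to\frac12$, the two Kendall correlations are asymptotic to $2\rho/\pi$ and $2\rho/3$, and the leakage is asymptotically proportional to $\rho^2$. In this limit, degree-based ranking needs only $(\pi/3)^2\approx1.097$ times the least possible leakage for a given correlation.

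## V. Conclusion

We have determined the asymptotic privacy-utility region of uniform binary datasets under single-letter obfuscation, symmetric query noise and short fingerprints, over all label-invariant rank functions. Lexicographic ranking attains it. For uniform entries under randomized response, lexicographic ranking is exactly optimal at every size and on every finite alphabet.

Two questions are left open. For biased bits, Theorem 1(i) gives a converse, but we have not found the optimal rank function. For absolute error, our proof does not cover $\frac14<p<\frac12$.

## Appendix A: Proof of Theorem 1

Call $g:\Omega^m\times\Omega^m\to[-1,1]$ a *comparator* if $g(x,x')=-g(x',x)$. Transitivity is not required. We identify a pair of rows with an element of $(\Omega^2)^m$.

### A. Reduction to Two Rows

Fix $i<j$ and condition on all other rows of $\mathsf X$ and $\mathsf Y$. Let $g(x,x')$ be the conditional mean of $\operatorname{sgn}(R(i)-R(j))$ given $(\mathsf X_i,\mathsf X_j)=(x,x')$. Label invariance makes $g$ a comparator. Let $h_0(y,y')$ be the conditional mean of $\operatorname{sgn}(\widehat R(i)-\widehat R(j))$ given $(\mathsf Y_i,\mathsf Y_j)=(y,y')$.

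The conditional mean of the product of the two signs is $\mathbb E[g(\mathsf X_i,\mathsf X_j)h_0(\mathsf Y_i,\mathsf Y_j)]$. The pairs $(\mathsf X_i,\mathsf Y_i)$ and $(\mathsf X_j,\mathsf Y_j)$ are independent, identically distributed, and independent of the other rows. Exchanging them shows that $h_0$ can be replaced by the comparator $h(y,y')=\frac12(h_0(y,y')-h_0(y',y))$.

It therefore suffices to bound

$$
\mathbb E\big[g(\mathsf X_1,\mathsf X_2)\,h(\mathsf Y_1,\mathsf Y_2)\big] \tag{4}
$$

for all comparators $g$ and $h$. This reduction holds for any alphabet.

### B. A Coupling of Three Pairs of Rows

Let $(\Omega,\mu)$ be a finite probability space with full support, and let $V=L^2(\Omega^2,\mu\otimes\mu)$. Let $W$ be the operator that swaps the two arguments. Let $E_1$ and $E_2$ average out the first and second argument, respectively, and put $M=\frac12(E_1+E_2)$.

Splitting the Hoeffding decomposition by symmetry gives the orthogonal sum

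$$
V=V_0\oplus V_1^+\oplus V_1^-\oplus V_2^+\oplus V_2^-.
$$

Here $V_0$ consists of the constants, and $V_1^\pm$ consists of the functions $\phi(x)\pm\phi(x')$ with $\mathbb E\phi=0$. The space $V_2^\pm$ consists of the functions $v$ with $E_1v=E_2v=0$ and $Wv=\pm v$.

Fix $r\in[0,1]$ and draw $A,B,C$ independently from $\mu$. Independently of these, choose

$$
(z_1,z_2,z_3)=
\begin{cases}
\big((A,B),(B,C),(C,A)\big)&\text{with probability }(1-r)/2,\\
\big((B,A),(C,B),(A,C)\big)&\text{with probability }(1-r)/2,\\
\big((A,B),(B,A),(A,B)\big)&\text{with probability }r.
\end{cases}\tag{5}
$$

Write $\bar z$ for the swapped pair, and take indices cyclically. In the first case, $z_s$ and $\bar z_{s+1}$ share their second symbol and have independent first symbols. In the second case, the roles of the two symbols are reversed. In the third case, $\bar z_2=z_1$, $\bar z_3=z_2$ and $\bar z_1=\bar z_3$. Hence, for $v,v'\in V$,

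$$
\mathbb E[v(z_1)v'(\bar z_2)]=\mathbb E[v(z_2)v'(\bar z_3)]=\langle v,Kv'\rangle,\qquad
\mathbb E[v(z_3)v'(\bar z_1)]=\langle v,K'v'\rangle,
$$

where $K=(1-r)M+r\,\mathrm{Id}$ and $K'=(1-r)M+rW$. With $\alpha=\frac{1+r}2$ and $\beta=\frac{1-3r}2$, these operators act by the following scalars.

| | $V_0$ | $V_1^+$ | $V_1^-$ | $V_2^+$ | $V_2^-$ |
|---|---|---|---|---|---|
| $K$ | $1$ | $\alpha$ | $\alpha$ | $r$ | $r$ |
| $K'$ | $1$ | $\alpha$ | $\beta$ | $r$ | $-r$ |

Use (5) independently in each of the $m$ columns to obtain three pairs of rows $Z_1,Z_2,Z_3$. Every comparator satisfies

$$
-g(Z_1)g(Z_2)-g(Z_2)g(Z_3)-g(Z_3)g(Z_1)\le1. \tag{6}
$$

Indeed, the left side is multilinear in the three values, and the bound holds on $\{\pm1\}^3$.

The left side of (6) vanishes when each $Z_s$ consists of two equal rows. This event has probability $\gamma^m$, where

$$
\gamma=(1-r)\sum_x\mu(x)^3+r\sum_x\mu(x)^2 .
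$$

Taking expectations and using $g(\bar Z)=-g(Z)$ gives

$$
2\langle g,K^{\otimes m}g\rangle+\langle g,K'^{\otimes m}g\rangle\le1-\gamma^m. \tag{7}
$$

### C. The Spectral Comparison

**Lemma 1.** For $t\in[0,1]$ and odd $a\ge1$,

$$
2\Big(\frac{1+t}2\Big)^a+\Big(\frac{1-3t}2\Big)^a\ge t^{(a-1)/2}\,\frac{3-t}2 .
$$

The inequality is strict if $a\ge3$ and $t<1$.

*Proof.* Put $\alpha=\frac{1+t}2$ and $\beta=\frac{1-3t}2$. Then $2\alpha+\beta=\frac{3-t}2$, which settles $a=1$. Also $|\beta|\le\alpha$ and $\alpha\ge\sqrt t$, the latter strictly when $t<1$.

Let $a\ge3$. If $\beta\le0$, then $2\alpha^a+\beta^a\ge\alpha^{a-1}(2\alpha+\beta)$, which suffices. If $\beta>0$, then $t<\frac13$ and $2\alpha^a+\beta^a>2\alpha^3t^{(a-3)/2}$. The claim follows because

$$
2\alpha^3-\frac{t(3-t)}2=\frac{1-3t+5t^2+t^3}4>0. \qquad∎
$$

Let $\psi$ be a function on $\Omega$ with mean zero and variance one. For $S,S'\subseteq[m]$, put $\psi_S(x)=\prod_{j\in S}\psi(x_j)$ and define

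$$
\hat g(S,S')=\mathbb E\big[g(x,x')\psi_S(x)\psi_{S'}(x')\big],\qquad
\mathcal S_\rho(g)=\sum_{S,S'}\rho^{|S|+|S'|}\,\hat g(S,S')^2,
$$

where $x$ and $x'$ are independent with law $\mu^{\otimes m}$. The functions $\psi_S$ need not form a complete basis.

**Lemma 2.** Let $0<\rho\le1$ and $r=\rho^2$. For every $(\Omega,\mu,\psi)$ and every comparator $g$,

$$
\mathcal S_\rho(g)\le\frac{2\rho}{3-\rho^2}(1-\gamma^m).
$$

*Proof.* Decompose $V^{\otimes m}$ into tensor products of the five subspaces. Let $w(a,b,c,d)$ be the squared norm of the projection of $g$ onto the products with $a$ factors $V_1^-$, $b$ factors $V_1^+$, $c$ factors $V_2^+$ and $d$ factors $V_2^-$. Since $W^{\otimes m}g=-g$, this weight vanishes unless $a+d$ is odd. Inequality (7) becomes

$$
\sum_{a,b,c,d}\alpha^br^{c+d}\big(2\alpha^a+(-1)^d\beta^a\big)\,w(a,b,c,d)\le1-\gamma^m. \tag{8}
$$

All coefficients are nonnegative because $|\beta|\le\alpha$. We may therefore discard the terms with $d\ge1$. In the remaining terms $a$ is odd, so Lemma 1 and $\alpha\ge\rho$ give

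$$
\frac{3-\rho^2}{2\rho}\sum_{a,b,c}\rho^{a+b+2c}\,w(a,b,c,0)\le1-\gamma^m. \tag{9}
$$

Now $\mathcal S_\rho(g)=\langle g,L^{\otimes m}g\rangle$, where $L$ has eigenvalues $1,\rho,\rho,\rho^2$ on the functions

$$
1,\qquad\psi(x)+\psi(x'),\qquad\psi(x)-\psi(x'),\qquad\psi(x)\psi(x'),
$$

and vanishes on their orthogonal complement. These functions lie in $V_0$, $V_1^+$, $V_1^-$ and $V_2^+$, respectively. Thus $\mathcal S_\rho(g)$ is at most the sum in (9). ∎

### D. Proof of (i) and (ii)

If $\rho=0$, then $X$ and $Y$ are independent and (4) is zero. Otherwise, let

$$
\phi(x)=\frac{x-\mathbb EX}{\sqrt{\operatorname{Var}X}},\qquad \psi(y)=\frac{\mathbb E[\phi(X)|Y=y]}{\rho}.
$$

By (2), both functions have mean zero and variance one. Define $\hat g$ using $\phi$, and $\hat h$ using $\psi$.

Since $X$ is binary, $g(x,x')=\sum_{S,S'}\hat g(S,S')\phi_S(x)\phi_{S'}(x')$. Independence of the entries gives $\mathbb E[\phi_S(\mathsf X_1)|\mathsf Y_1]=\rho^{|S|}\psi_S(\mathsf Y_1)$. By the Cauchy-Schwarz inequality, the expectation (4) is therefore

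$$
\sum_{S,S'}\rho^{|S|+|S'|}\,\hat g(S,S')\,\hat h(S,S')\le\sqrt{\mathcal S_\rho(g)\,\mathcal S_\rho(h)}. \tag{10}
$$

Applying Lemma 2 on the input and output alphabets proves (i). In the setting of (ii), both alphabets are uniform and binary, so $\gamma=(1+\rho^2)/4$ for both. This proves the upper bound in (3).

For achievability, write the lexicographic comparator as

$$
g(x,x')=\sum_{j=1}^m\operatorname{sgn}(x_j-x'_j)\prod_{i<j}\mathbb 1(x_i=x_i'),
$$

and take $h=g$ in (4). Let $(X',Y')$ be an independent copy of $(X,Y)$. Every cross term contains the factor $\mathbb E[\operatorname{sgn}(X-X')\mathbb 1(Y=Y')]$ or its counterpart with $X$ and $Y$ exchanged. Both vanish by exchangeability. Hence

$$
\mathbb E\,\tau=\mathbb E\big[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')\big]\sum_{j=0}^{m-1}P(X=X',Y=Y')^j. \tag{11}
$$

For uniform bits and BSC$(p)$, the expectation on the right is $\rho/2$ and the probability is $(1+\rho^2)/4$. This gives (3).

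### E. Proof of (iii)

Permuting and complementing columns preserves the model, which proves sufficiency.

Conversely, relabel the alphabet as $\{\pm1\}$, and suppose that the score $f$ attains (3). By (10), the comparator $g(x,x')=\operatorname{sgn}(f(x)-f(x'))$ gives equality in Lemma 2. This has two consequences.

First, since $0<\rho<1$, the comparison of coefficients between (8) and (9) is strict unless $(a,b)=(1,0)$. On a binary alphabet $V_2^-=\{0\}$ and $V_2^+$ is spanned by $xx'$. Therefore

$$
g(x,x')=\sum_{j\in D}c_j(D)\,x_j,\qquad\text{where } D=\{j:x_j\ne x_j'\}, \tag{12}
$$

for some coefficients $c_j(D)$.

Second, (6) is an equality for every triple of positive probability, except when all three pairs consist of equal rows. Every triple $((x,x'),(x',x''),(x'',x))$ has positive probability. Thus, unless $x=x'=x''$,

$$
g(x,x')g(x',x'')+g(x',x'')g(x'',x)+g(x'',x)g(x,x')=-1. \tag{13}
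$$

Taking $x''=x'$ shows that $g(x,x')^2=1$ whenever $x\ne x'$. A linear form on the cube whose square is identically one has exactly one nonzero coefficient. For nonempty $D$, equation (12) therefore reads $g(x,x')=\sigma(D)x_{j(D)}$, with $j(D)\in D$ and $\sigma(D)\in\{\pm1\}$.

Suppose that $j(D)\in D'\subsetneq D$. Obtain $x'$ from $x$ by flipping the columns in $D$, and obtain $x''$ from $x$ by flipping those in $D'$. The three values of $g$ in (13) are

$$
\sigma(D)x_{j(D)},\qquad-\sigma(D\setminus D')x_{j(D\setminus D')},\qquad-\sigma(D')x_{j(D')}.
$$

The middle index differs from the other two. Unless $j(D')=j(D)$ and $\sigma(D')=\sigma(D)$, some choice of $x$ makes all three values equal, contradicting (13).

It follows that column $j_1=j([m])$ decides, with a fixed sign, every comparison in which the rows differ in that column. Column $j_2=j([m]\setminus\{j_1\})$ does the same among the remaining comparisons. Continuing in this way shows that the order is lexicographic. ∎

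## Appendix B: Proof of Theorem 2

Given $(U,\mathsf Y)$, the fingerprint has law $\prod_jP_{F|Y}(\cdot|Y_{U,i_j})$. Its marginal law is $P_F^{\otimes q}$. Since $U$ and $\mathsf Y$ are independent,

$$
I(U;F^q,\mathsf Y)=I(U,\mathsf Y;F^q)-I(\mathsf Y;F^q)=q\,I(F;Y)-I(\mathsf Y;F^q).
$$

We bound the last term by a standard second-moment argument. The law of $F^q$ given $\mathsf Y$ is the average of $n$ independent random product laws, each with mean $P_F^{\otimes q}$. Put

$$
\kappa=\sum_{v\in\{0,1\}}\frac{\mathbb E[P_{F|Y}(v|Y)^2]}{P_F(v)}\le2 .
$$

Jensen's inequality gives

$$
I(\mathsf Y;F^q)\le\log\mathbb E\sum_{v^q}\frac{P(F^q=v^q|\mathsf Y)^2}{P_F^{\otimes q}(v^q)}
=\log\Big(1-\frac1n+\frac{\kappa^q}n\Big)\le q\zeta .
$$

Consequently,

$$
I(F;Y)-\zeta\le\tfrac1qI(U;F^q,\mathsf Y)\le I(F;Y). \tag{14}
$$

For the outer bound, fix any test-channel. Let $\Theta=\mathbb E[2X-1|Y]$, so that $\mathbb E\Theta^2=\rho^2$, and put $p=(1-\rho)/2$. The function

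$$
\Psi(t)=1-h_b\Big(\frac{1-\sqrt t}2\Big)=\frac1{\ln2}\sum_{l\ge1}\frac{t^l}{2l(2l-1)}
$$

is convex on $[0,1]$. Hence

$$
I(F;Y)=\mathbb E\,\Psi\big((1-2u)^2\Theta^2\big)\ge\Psi\big((1-2u)^2\rho^2\big)=1-h_b(p*u).
$$

By Theorem 1(i), the expected distortion is at least $\frac14\big(1-\frac{2\rho}{3-\rho^2}\big)=\Delta(p)$. Together with (14), this proves $\mathcal R^*\subseteq\mathcal R_{out}$.

For the inner bound, use BSC$(p)$ with lexicographic ranking. By (14), the leakage is at most $1-h_b(p*u)$. By (3) and $(1+\rho^2)/4\le\frac12$, the expected distortion is at most $\Delta(p)+2^{-m-2}$.

Finally, let $q\le\log n$. Then $\zeta\le1/q$ and $\zeta\le\log(1+2^q/n)$. Use the first bound when $q\ge\frac12\log n$ and the second otherwise. In both cases $\zeta\to0$ as $n\to\infty$. ∎

## Appendix C: Proof of Theorem 3

For this channel, $P(X=X',Y=Y')=\gamma_k$. Conditioning on which of the two symbols is resampled gives

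$$
\mathbb E\big[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')\big]
=\rho^2\Big(1-\frac1k\Big)+\frac23\rho(1-\rho)\Big(1-\frac1{k^2}\Big)=\tau_k(1-\gamma_k).
$$

Achievability follows from (11).

For the converse, Theorem 1 covers $k=2$, and the cases $\rho\in\{0,1\}$ follow by continuity. Assume $k\ge3$ and $0<\rho<1$, and put $r=\rho^2$.

The expectation (4) equals $\langle g,T^{\otimes m}h\rangle$, where $T$ acts by $1,\rho,\rho,r,r$ on $V_0,V_1^+,V_1^-,V_2^+,V_2^-$. Since $T\succeq0$, the Cauchy-Schwarz inequality reduces the problem to showing that

$$
\langle g,T^{\otimes m}g\rangle\le\tau_k(1-\gamma_k^m) \tag{15}
$$

for every comparator $g$. The components involving $V_2^-$ now contribute, so we adjust the coupling to give them more weight.

### A. The Adjusted Coupling

Define

$$
s=\frac{\rho(1-\rho)(3+\rho)}{2(k+1)+(k-2)\rho},\qquad \eta=\frac{ks}{1-r},\qquad t=r+(k-2)s .
$$

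We have $0<\eta<1$, because

$$
(1+\rho)\big(2(k+1)+(k-2)\rho\big)-k\rho(3+\rho)=2k+2(1-r)>0.
$$

In particular, $r\le t\le1$.

Modify (5) as follows. If one of the first two cases is chosen and $A,B,C$ are distinct, switch to the third case with probability $\eta$. The probability that all three pairs consist of equal symbols is unchanged and equals $(1-r)/k^2+r/k=\gamma_k$.

Let $\Pi$ denote multiplication by $\mathbb 1(x\ne x')$, and define

$$
(Nv)(x,x')=\frac{\mathbb 1(x\ne x')}{2(k-2)}\sum_{z\notin\{x,x'\}}\big(v(z,x')+v(x,z)\big).
$$

Given that $A,B,C$ are distinct, each $z_i$ is uniform on the pairs of unequal symbols. Under the first two cases of (5), $N$ is the transition kernel from $z_i$ to $\bar z_{i+1}$.

The symbols are distinct with probability $(1-\frac1k)(1-\frac2k)$, the unequal pairs have measure $1-\frac1k$, and $(1-r)\eta(1-\frac2k)=(k-2)s$. Hence (7) holds with $\gamma=\gamma_k$ and with $K,K'$ replaced by

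$$
\widetilde K=K+(k-2)s\,(\Pi-N),\qquad \widetilde K'=K'+(k-2)s\,(\Pi W-N).
$$

### B. The Spectral Comparison

Both operators commute with $W$. On the symmetric subspace $V^+=V_0\oplus V_1^+\oplus V_2^+$ they coincide. Since $N$ is a symmetric Markov kernel on the unequal pairs, $\Pi-N\succeq0$. Therefore

$$
\widetilde K=\widetilde K'\succeq K\succeq T\succeq0\qquad\text{on }V^+. \tag{16}
$$

On antisymmetric functions, $\Pi$ is the identity. Direct substitution shows that $N=\frac12$ on $V_1^-$. Functions in $V_2^-$ have zero diagonal and zero row and column sums, so $N=-\frac1{k-2}$ there. Thus $\widetilde K$ and $\widetilde K'$ act by

$$
\lambda=\frac{1+t}2,\quad\lambda'=\frac{1-3t}2\quad\text{on }V_1^-,\qquad\qquad
\nu=s+t,\quad\nu'=s-t\quad\text{on }V_2^-.
$$

These numbers satisfy $\lambda\ge\rho$, $|\lambda'|\le\lambda$, $\nu\ge r$ and $-\nu\le\nu'\le0$. The definition of $s$ gives

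$$
2\lambda+\lambda'=\frac{3-t}2=\frac\rho{\tau_k},\qquad 2\nu+\nu'=r+(k+1)s=\frac{\rho^2}{\tau_k}. \tag{17}
$$

We claim that whenever $a+d$ is odd,

$$
2\lambda^a\nu^d+\lambda'^a\nu'^d\ge\frac{\rho^{a+2d}}{\tau_k}. \tag{18}
$$

For $d=0$, this follows from Lemma 1, the bound $t\ge\rho^2$, and (17). For $d\ge1$, the left side is at least

$$
\lambda^a\nu^{d-1}(2\nu-|\nu'|)=\lambda^a\nu^{d-1}(2\nu+\nu'),
$$

and (17) again gives (18).

Decompose $V^{\otimes m}$ into tensor products of $V^+$, $V_1^-$ and $V_2^-$. Each product is invariant under $\widetilde K^{\otimes m}$, $\widetilde K'^{\otimes m}$ and $T^{\otimes m}$. A comparator has components only in products with $a$ factors $V_1^-$ and $d$ factors $V_2^-$ for which $a+d$ is odd.

Tensor powers preserve the order between positive semidefinite operators. On each such product, (16) and (18) therefore yield

$$
2\widetilde K^{\otimes m}+\widetilde K'^{\otimes m}\succeq\tau_k^{-1}\,T^{\otimes m}.
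$$

Combining this with the adjusted form of (7) proves (15). ∎

## Appendix D: Proof of Theorem 4

For the natural binary code, condition on the first flipped bit being bit $j$. That bit determines the sign of the error, and the later bits contribute mean zero. The mean absolute error is thus $\sum_jp(1-p)^{j-1}2^{m-j}$, which equals the stated bound.

For the converse, put $\rho=1-2p\in[\frac12,1]$ and $\gamma=\frac{1-p}2$. Let $g(x,x')=\operatorname{sgn}(f(x)-f(x'))$. With the operators of Appendix A on uniform bits, define

$$
K_s=(1-\rho)E_1+\rho\,\mathrm{Id}+s\,(W-\mathrm{Id}),\qquad G(s)=\langle g,K_s^{\otimes m}g\rangle .
$$

The operator $K_0$ applies BSC$(p)$ to the first bit of a pair. The sum $\sum_{x'}g(x,x')g(y,x')$ equals $2^m-2|f(x)-f(y)|$ if $x\ne y$, and $2^m-1$ if $x=y$. Hence

$$
G(0)=1-\gamma^m-2^{1-m}\,\mathbb E|f(X^m)-f(Y^m)|.
$$

The theorem is therefore equivalent to

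$$
G(0)\le\frac{1+\rho}{3-\rho}(1-\gamma^m). \tag{19}
$$

### A. Two Coupling Inequalities

In (5), use the first case with probability $1-\rho$ and the third case with probability $\rho$. The three operators are then $K_0$, $K_0$ and $K_\rho$. All three pairs consist of equal bits with probability $\frac{1+\rho}4=\gamma$. The argument leading to (7) gives

$$
2G(0)+G(\rho)\le1-\gamma^m. \tag{20}
$$

Next, in each column independently, draw four pairs of bits from the following table. Then complement all eight bits with probability $\frac12$.

| $z_0$ | $z_1$ | $z_2$ | $z_3$ | Probability |
|---|---|---|---|---|
| 00 | 00 | 00 | 00 | $(1-p)/2$ |
| 01 | 01 | 01 | 01 | $(1-3p)/2$ |
| 11 | 01 | 01 | 01 | $p/2$ |
| 01 | 11 | 10 | 10 | $p/2$ |
| 01 | 01 | 00 | 10 | $p/2$ |
| 01 | 01 | 01 | 11 | $p/2$ |

Each $z_i$ is uniform. The steps $z_0\to z_1$ and $z_2\to z_3$ apply BSC$(p)$ to the first bit, and the step $z_1\to z_2$ applies it to the second bit. By the antisymmetry of $g$, each of the three steps gives correlation $G(0)$.

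The transition $z_0\to z_3$ flips the first bit alone with probability $p$, swaps an unequal pair with probability $2p$, and otherwise leaves the pair unchanged. Its operator is $K_{2p}=K_{1-\rho}$.

For $g_0,\dots,g_3\in[-1,1]$, we have

$$
g_0g_1+g_1g_2+g_2g_3-g_0g_3\le|g_0+g_2|+|g_2-g_0|\le2.
$$

Apply this with $g_i=g(Z_i)$. The left side vanishes when every column uses the first line of the table, which has probability $\gamma^m$. Taking expectations gives

$$
3G(0)-G(1-\rho)\le2(1-\gamma^m). \tag{21}
$$

### B. A Positive Expansion

Identify bits with signs. In the orthonormal basis $1,x,x',xx'$,

$$
K_s=\operatorname{diag}(1,\rho,1,\rho)-s\,vv^{\mathsf T},\qquad v=(0,1,-1,0)^{\mathsf T}.
$$

Put $Q=\frac\rho{1+\rho}vv^{\mathsf T}$. Since $v^{\mathsf T}K_0^{-1}v=\frac{1+\rho}\rho$, the Cauchy-Schwarz inequality gives $K_0-Q\succeq0$. We have

$$
K_s=(K_0-Q)+\Big(1-\frac{s(1+\rho)}\rho\Big)Q.
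$$

Expanding the tensor power shows that

$$
G(s)=\sum_{j=0}^mb_j\Big(1-\frac{s(1+\rho)}\rho\Big)^j
$$

with $b_j\ge0$ and $\sum_jb_j=G(0)$. The base equals $-\rho$ at $s=\rho$. At $s=1-\rho$ it equals $\xi\triangleq1+\rho-1/\rho$.

Let $\omega=(1-\rho)/\rho$, so that $1-\xi=\omega(1+\rho)\ge0$. Write $H_j(z)=\sum_{i=0}^{j-1}z^i$. Adding $\omega$ times (20) to (21) gives

$$
\sum_jb_j\Big[3\omega+2+(1-\xi)\big(H_j(\xi)-H_j(-\rho)\big)\Big]\le(\omega+2)(1-\gamma^m).
$$

Since $\frac{\omega+2}{3\omega+2}=\frac{1+\rho}{3-\rho}$, inequality (19) follows once we show that $H_j(\xi)\ge H_j(-\rho)$ for all $j$. Equality holds for $j\le1$, so let $j\ge2$.

If $\xi\ge0$, then

$$
H_j(\xi)\ge1\ge\frac{1-(-\rho)^j}{1+\rho}=H_j(-\rho).
$$

Otherwise, write $\xi=-y$. The assumption $\rho\ge\frac12$ gives $0<y\le1-\rho\le\frac12\le\rho$. For even $j$, the function $H_j(-y)=\frac{1-y^j}{1+y}$ is decreasing on $[0,1]$, so $H_j(-y)\ge H_j(-\rho)$. For odd $j$,

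$$
H_j(-y)=1-y(1-y)\big(1+y^2+\dots+y^{j-3}\big).
$$

Here $y(1-y)\le\rho(1-\rho)$ and $y\le\rho$, so again $H_j(-y)\ge H_j(-\rho)$. This proves (19) and the theorem. ∎
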